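# Answering Range Queries with Range Queries Under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A private mechanism may answer a batch of range queries by measuring any linear queries, or by doing something nonlinear. Many practical methods measure only ranges. We determine what this restriction costs for arbitrary one-dimensional range workloads. With Gaussian noise, range measurements match any matrix mechanism within a factor of 2 on every range simultaneously, and the factor 2 is sharp. Under pure differential privacy, a single weighted binary tree with Laplace noise matches *every* private mechanism within an absolute constant. We give a formula for the optimal error up to constants, and a cubic-time algorithm that attains it.

## 1 Introduction

Differential privacy [7] limits what released statistics reveal about any one record. For a batch of related queries, the noise required depends on how the queries overlap. The matrix mechanism [15] exploits this overlap by measuring a separate set of queries, called a *strategy*, and reconstructing the workload from them.

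Suppose a hospital wants to publish admission counts for a list of date ranges. If the ranges are disjoint, it can measure each one directly. If the list contains every range, a balanced hierarchy of counts does far better [12]. An actual list may mix weeks, fiscal quarters, sliding windows and year-to-date totals, each with its own importance. The best strategy for such a list could involve dense queries with coefficients of both signs.

The Level Selection Algorithm (LSA) of Li and Miklau [16] never considers such queries. It stacks *levels*, each a partition of the domain obtained by repeated bisection, so every query it measures is a range. In their experiments it nevertheless comes close to their singular value lower bound. They also observe that the approach works less well under pure differential privacy, where strategy design is not convex. This suggests a question: **over all range workloads, how much accuracy can be lost by measuring only ranges?**

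We answer this question for both kinds of privacy. In Sec. 3.1 we show that under the Gaussian matrix mechanism the worst-case loss is exactly a factor of 2. There is no loss for prefix workloads, or for the workload of all ranges in any dimension.

Our main result, in Secs. 3.2 and 3.3, concerns pure differential privacy. We introduce the *separation bound*, a lower bound on the error of every private mechanism, and show that a weighted binary tree always attains it up to a constant. For prefix sums, the optimality of trees was established only recently [11]. Our result covers every weighted family of ranges. In Sec. 4 we compute the tree in $O(n^3)$ time. The longer proofs are in the appendices.

## 2 Background

This section fixes the data model, the error measures, and the two classes of strategies we study. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.

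### 2.1 Data model and range queries

A database is a vector $x\in\mathbb N^n$ of cell counts. A *range* $e$ is a nonempty set of consecutive cells, and $q_e$ is its indicator row vector. A *prefix* is a range containing cell 1.

**Definition 2.1 (Range workload).** A range workload is a nonempty family $\mathcal E$ of ranges with weights $w_e>0$. Its matrix $W$ has rows $\sqrt{w_e}\,q_e$.

AllRange$(n)$ contains every range with weight 1. AllRange$(n_1,\dots,n_d)$ is the Kronecker product of the workloads AllRange$(n_i)$.

### 2.2 Privacy definitions and mechanisms

A mechanism $\mathcal M$ is *$\epsilon$-differentially private* if changing one count by one changes the probability of each event by a factor of at most $e^\epsilon$. Its total error is
$$\mathrm{Error}_{\mathcal M}(W)=\sup_x\ \mathbb E\|\mathcal M(x)-Wx\|^2 .$$
We define $\mathrm{Error}_{\mathcal M}(q_e)$ in the same way from its estimate of $q_ex$.

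The *Gaussian matrix mechanism* satisfies $(\epsilon,\delta)$-differential privacy. It uses a strategy $A$ of full column rank, whose sensitivity $\|A\|_2$ is its largest Euclidean column norm. Omitting a factor that depends only on $\epsilon$ and $\delta$, its error on a query $q$ is [16]
$$\mathrm{Error}_A(q)=\|A\|_2^2\ q(A^TA)^{-1}q^T .$$
$\mathrm{Error}_A(W)$ is the sum over the rows of $W$.

Throughout, $\mu$ is a strictly positive probability vector on the cells and $D=\mathrm{diag}(\mu)$. Let $N(W,\mu)$ be the sum of the singular values of $WD^{1/2}$. Since $N\le\|WA^+\|_F\|AD^{1/2}\|_F$, every workload satisfies
$$N(W,\mu)^2\le \mathrm{Error}_A(W).\tag{1}$$
For uniform $\mu$ this is the singular value bound of [16]. The weighted form is standard; see, e.g., [8].

### 2.3 Range strategies and tree strategies

**Definition 2.2 (Range strategy).** A range strategy has rows $\sqrt{b_J}\,q_J$, where each $J$ is a range and $b_J\ge0$.

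These are essentially the strategies that levels can express. Adding singleton queries makes a range strategy column-uniform without raising its sensitivity. The weights $b_J$ then form a flow from the left boundary of the domain to the right. This flow decomposes into paths, and each path is a level. Repeating levels approximates the weights arbitrarily well, up to a common scale.

**Definition 2.3 (Tree strategy).** A tree strategy splits $[n]$ recursively into two subranges until it reaches single cells. It assigns each node $J$ a budget $\epsilon_J\ge0$, with $\sum_{J\ni i}\epsilon_J\le\epsilon$ for every cell $i$. Nodes with positive budget are measured with independent Laplace noise of scale $1/\epsilon_J$. A range $e$ is answered by summing over $\mathrm{cover}(e)$, the maximal nodes contained in $e$.

A tree strategy $\mathcal T$ is $\epsilon$-differentially private, and
$$\mathrm{Error}_{\mathcal T}(q_e)=2\sum_{J\in\mathrm{cover}(e)}\epsilon_J^{-2}.$$

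## 3 Theoretical Analysis

We treat Gaussian noise first, because the idea behind that result is also needed for pure differential privacy.

### 3.1 Analysis of range strategies

**Theorem 3.1 (The cost of range strategies).** *For every strategy $A$ there is a range strategy $B$ such that*
$$\mathrm{Error}_B(q_e)\le2\,\mathrm{Error}_A(q_e)\quad\text{for every range }e.$$
*The constant 2 cannot be lowered, even if $B$ only has to compete on the total error of a given range workload.*

The proof writes the square root of the weighted Gram matrix of the workload as a mixture of projections onto spans of workload queries. The span of $k$ ranges lies in the span of at most $2k$ disjoint ranges, which accounts for the factor 2. In two important cases this doubling can be avoided.

**Theorem 3.2 (Exact optimality).**

*(a) For every strategy $A$ there is a range strategy $B$ with $\mathrm{Error}_B(q_e)\le\mathrm{Error}_A(q_e)$ for every prefix $e$.*

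*(b) The minimum of $\mathrm{Error}_A(W)$ for $W=$ AllRange$(n_1,\dots,n_d)$ is attained by a weighted stack of levels, each a grid partition of the domain.*

Both theorems are proved in App. A. On AllRange$(1024)$, the error of LSA reported in [16] is 1.26 times the singular value bound. By part (b), none of that gap is inherent in building a strategy from levels.

### 3.2 The separation bound

Under pure differential privacy, singular values underestimate the error, by a factor of $\log n$ already for prefixes. We replace them by a measure of how strongly the workload separates nearby points.

Given $\mu$, lay out the cells in order as consecutive subintervals of $[0,1)$ with lengths $\mu_i$. Each range $e$ becomes an interval of length $\mu(e)$. For $y,z\in\mathbb R$, let $\mathrm{sep}(y,z)$ be the total weight of the workload ranges containing exactly one of $y$ and $z$.

**Definition 3.1 (Separation).**
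$$\Phi(W,\mu)=\iint_{\mathbb R^2}\frac{\mathrm{sep}(y,z)^{1/3}}{|y-z|^{4/3}}\,dy\,dz .$$

**Theorem 3.3 (Separation bound).** *Let $0<\epsilon\le1$. For every range workload $W$, every $\mu$, and every $\epsilon$-differentially private mechanism $\mathcal M$,*
$$\mathrm{Error}_{\mathcal M}(W)\gtrsim\epsilon^{-2}\,\Phi(W,\mu)^3 .$$

The mechanism may be biased, nonlinear and data-dependent. The difficulty is that a general workload demands different accuracies at different places and scales, and we must show that the privacy costs of these demands add up. The proof, in App. B, builds a single randomized test that searches for an added record through all the scales.

**Example 3.1.** For the $n$ prefixes with unit weights and uniform $\mu$, we have $\mathrm{sep}(y,z)\ge n|y-z|-1$ on $[0,1)^2$. Hence $\Phi\gtrsim n^{1/3}\log n$. This recovers, for databases of unrestricted size, the bound $\Omega(\epsilon^{-2}n\log^3n)$ of [11].

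### 3.3 Optimality of tree strategies

The separation bound is tight for every range workload.

**Theorem 3.4 (Trees are optimal).** *Let $0<\epsilon\le1$.*

*(a) For every range workload $W$,*
$$\inf_{\mathcal M}\mathrm{Error}_{\mathcal M}(W)\ \asymp\ \min_{\mathcal T}\mathrm{Error}_{\mathcal T}(W)\ \asymp\ \epsilon^{-2}\sup_\mu\Phi(W,\mu)^3,$$
*where $\mathcal M$ ranges over all $\epsilon$-differentially private mechanisms and $\mathcal T$ over tree strategies.*

*(b) If an $\epsilon$-differentially private mechanism $\mathcal M$ answers a family $\mathcal E$ of ranges with finite errors, then one tree strategy $\mathcal T$ satisfies*
$$\mathrm{Error}_{\mathcal T}(q_e)\lesssim\mathrm{Error}_{\mathcal M}(q_e)\quad\text{for every }e\in\mathcal E.$$

Tree strategies do not form a convex set, so the minimax argument used for Theorem 3.1 is unavailable. In App. C we build a tree from each $\mu$ and choose $\mu$ by a fixed-point argument.

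## 4 A Strategy Selection Algorithm

By Theorem 3.4(a), it suffices to find the best tree. Dynamic programming does this exactly.

Let $G(J)$ be the total weight of the workload ranges containing $J$. For $J=[a,b]$ this is $(W^TW)_{ab}$. Define
$$u\oplus v=(u^{1/3}+v^{1/3})^3=\min_{0\le\alpha\le1}\Big(\frac u{\alpha^2}+\frac v{(1-\alpha)^2}\Big),$$
where a term with zero numerator is zero. The minimizer has $\alpha:(1-\alpha)=u^{1/3}:v^{1/3}$.

**Program 4.1 (Tree Selection).**

1. Set $c(J)=0$ for every singleton $J$.
2. For the other ranges $P$, in order of increasing length, minimize over splits of $P$ into two ranges:
$$c(P)=\min_{P=J_1\sqcup J_2}\ \sum_{k=1}^2\Big[\big(G(J_k)-G(P)\big)\oplus c(J_k)\Big].$$
3. Form the tree from the minimizing splits. The root is associated with the expression $G([n])\oplus c([n])$.
4. Start at the root with budget $\epsilon$. Each node keeps the minimizing fraction $\alpha$ for its $\oplus$ expression and passes the entire remainder to each child.

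**Theorem 4.1.** *Given $W^TW$, Program 4.1 finds a tree strategy of minimum total error using $O(n^3)$ arithmetic operations and cube roots. For $\epsilon\le1$, its error is within an absolute constant of that of the best $\epsilon$-differentially private mechanism.*

*Proof.* A node $J$ with parent $P$ lies in $\mathrm{cover}(e)$ exactly when $e$ contains $J$ but not $P$. It therefore contributes $2(G(J)-G(P))\epsilon_J^{-2}$ to the total error. The root contributes $2G([n])\epsilon_{[n]}^{-2}$.

Sibling subtrees share no cell, so each may use all the budget left by its ancestors. Error is homogeneous of degree $-2$ in the budgets. By induction, $2c(P)/b^2$ is the least contribution of the proper descendants of $P$ when budget $b$ remains. There are $O(n^2)$ ranges, each with fewer than $n$ splits. The last claim is Theorem 3.4(a). ∎

## 5 Related Work

The matrix mechanism is due to Li et al. [15]. Levels and the singular value bound come from [16]. DAWA [17] tunes the weights of a hierarchy to the workload, and HDMM [18] optimizes strategies numerically. To our knowledge, neither has a constant-factor guarantee for general range workloads under pure differential privacy. Lebeda, Pagh and Sejer [14] show that weighted node measurements give the optimal Gaussian factorization for maximum variance on complete trees.

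For arbitrary linear workloads, Hardt and Talwar [10] and Bhaskara et al. [3] approximate the optimal pure-privacy error within polylogarithmic factors. We use the reduction to data-independent noise from [3].

The closest lower bounds concern prefix sums. Arkhipov and Kalinin [1] proved a mean squared error bound of order $\log^3n$ for 0/1 factorizations. Bhowmik and Hasan [4] extended it to real factorizations. The column widths and the exponent $2/3$ in our App. B appear in their work, which traces them to Pietsch's approximation theory. Harrison and Leeman [11] proved the bound for all mechanisms, and Bairaktari, Dahl and Larsen [2] obtained tight bounds for expected maximum error. The results of [11] also cover binary databases and $\delta>0$, which our Theorem 3.3 does not.

Locating a record by combining evidence down a tree is an idea of Ghazi et al. [9], also used in [2, 11]. Those arguments work on a regular tree and add a group of records of one common size. Our test takes its partitions and directions from the workload, and allows the accuracy to vary from node to node.

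The determinantal identity in Lemma A.1 is from Dereziński, Khanna and Mahoney [5]. Its use for low-rank approximation belongs to the line of work on volume sampling [6].

## 6 Conclusion

For one-dimensional range workloads, measuring only ranges costs at most a factor of 2 among Gaussian matrix mechanisms. Under pure differential privacy, one weighted tree is within a constant of every mechanism. The constant in our proof of the latter result is large, and we have not tried to optimize it. Its true value remains open, as does the cost of range strategies for general multidimensional range workloads.

## A Analysis of Range Strategies

**Lemma A.1 ([5]).** *Let $V$ be a matrix, $H=V^TV$ and $\theta>0$. Sample a set $S$ of rows with probability proportional to $\theta^{-|S|}\det(V_SV_S^T)$. Let $\Pi_S$ be the orthogonal projection onto their span. Then $\mathbb E_\theta\Pi_S=H(H+\theta I)^{-1}$.*

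*Proof.* Compute the coefficient of $s$ in $\det(I+H/\theta+s\,yy^T)$ in two ways. Expanding in Gram determinants gives $\sum_S\theta^{-|S|}\det(V_SV_S^T)\,y^T(I-\Pi_S)y$. The matrix determinant lemma gives $\det(I+H/\theta)\,y^T(I+H/\theta)^{-1}y$. Divide by the normalizing constant $\det(I+H/\theta)$. ∎

The sampled rows are linearly independent, so $\operatorname{tr}\Pi_S=|S|$. We also use, for $H\succeq0$,
$$H^{1/2}=\frac1\pi\int_0^\infty H(H+\theta I)^{-1}\,\theta^{-1/2}\,d\theta.\tag{2}$$

Finally, we use the following form of the minimax theorem. Let $F_1,\dots,F_k$ be nonnegative convex functions on a convex set. If every convex combination with strictly positive coefficients is at most 1 somewhere, then $\inf\max_lF_l\le1$. (Nonnegativity extends the hypothesis, as a bound on infima, to all convex combinations.)

### A.1 Proof of Theorem 3.1

**Upper bound.** Let $\mathcal C$ be the convex cone of positive definite matrices $\sum_Jb_Jq_J^Tq_J$ with $b_J\ge0$. Fix $\mu$ and a workload $W$ giving positive weight to every range. Apply Lemma A.1 to $V=WD^{1/2}$, so that $H\succ0$ and $\operatorname{tr}H^{1/2}=N:=N(W,\mu)$.

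Consecutive endpoints of the ranges in $S$ bound at most $2|S|$ disjoint ranges $J$. Summing over these, put
$$Q_S=\sum_J D^{1/2}q_J^Tq_JD^{1/2}/\mu(J).$$
This is an orthogonal projection with $Q_S\succeq\Pi_S$ and $\operatorname{tr}Q_S\le2\operatorname{tr}\Pi_S$. By (2), the matrix $Q=\frac1\pi\int_0^\infty\mathbb E_\theta Q_S\,\theta^{-1/2}d\theta$ satisfies $Q\succeq H^{1/2}$ and $\operatorname{tr}Q\le2N$. Hence $X=D^{-1/2}QD^{-1/2}/(2N)$ lies in $\mathcal C$, and
$$\sum_i\mu_iX_{ii}\le1,\qquad \operatorname{tr}(W^TWX^{-1})=2N\operatorname{tr}(HQ^{-1})\le2N^2.\tag{3}$$

Let $v_e=\mathrm{Error}_A(q_e)$. Consider the convex functions $X_{ii}$ and $q_eX^{-1}q_e^T/(2v_e)$ on $\mathcal C$. Given a strictly positive combination, normalize the coefficients of the two groups to probability vectors $\mu$ and $\beta$, and set $w_e=\beta_e/v_e$. Then $N\le1$ by (1), so (3) makes the combination at most 1.

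By minimax, the infimum of the maximum of these functions is at most 1. It is attained, because along a minimizing sequence the coefficients $b_J$ and the matrices $X^{-1}$ stay bounded. The minimizer is the Gram matrix of the required range strategy.

**Sharpness.** Take $n=2k$ and the $k$ ranges symmetric about the center, with unit weights. On each half of the domain, read outward, $W$ is the $k\times k$ prefix matrix $T$.

We have $T=C^2$, where $C$ is lower triangular Toeplitz with entries $4^{-j}\binom{2j}j\sim(\pi j)^{-1/2}$; see [13]. Use $C$ as the strategy on the sums of mirror-image cells, and append the identity to obtain full rank. The total error is at most $(1+o(1))\,k\ln^2k/\pi^2$.

Now let $B$ be a range strategy of sensitivity 1. Write $W=RB$ with $\|R\|_F^2=\mathrm{Error}_B(W)$. Split the columns of $R$ into $R_-,R_0,R_+$, according as the corresponding strategy range lies in the left half, crosses the center, or lies in the right half. Restricting to the right half gives
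$$T=R_+B_++R_0B_0,\qquad\|B_+\|_F^2\le k.$$
The rows of $B_0$ are multiples of prefixes, and their squared coefficients sum to at most 1. Round the lengths of these prefixes down to multiples of $\lceil k/r\rceil$. The resulting matrix has rank at most $r$ and differs from $B_0$ by at most $\sqrt{k/r}$ in Frobenius norm. Therefore
$$\sum_{j>r}\sigma_j(T)\le\sqrt k\,\big(\|R_+\|_F+\|R_0\|_F/\sqrt r\big).$$
The same holds with $R_-$ in place of $R_+$. The singular values of $T$ are
$$\sigma_j(T)=\Big(2\sin\frac{(2j-1)\pi}{4k+2}\Big)^{-1}\ge \frac k{\pi j}.$$
Adding the two inequalities and applying Cauchy–Schwarz gives
$$\frac{2k}\pi\ln\frac{k+1}{r+1}\le\sqrt{k(2+4/r)}\ \|R\|_F .$$
With $r=\lceil\ln k\rceil$, we obtain $\mathrm{Error}_B(W)\ge(2-o(1))\,k\ln^2k/\pi^2$. ∎

### A.2 Proof of Theorem 3.2

(a) Repeat the upper bound using prefixes only. They form a basis, so $H\succ0$. A set $S$ of prefixes bounds exactly $|S|$ disjoint ranges, so $Q_S=\Pi_S$ and the factor 2 disappears.

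(b) First let $W=$ AllRange$(n)$. For a given $\mu$, put $X=D^{-1/2}H^{1/2}D^{-1/2}$, so that $XDX=W^TW$. We claim that $X\in\mathcal C$.

Define $\partial:\mathbb R^{n+1}\to\mathbb R^n$ by $(\partial y)_i=y_i-y_{i-1}$. It is invertible on $\mathbf 1^\perp$. The map $X\mapsto\partial^TX\partial$ is injective and sends $q_{[a,b]}^Tq_{[a,b]}$ to the Laplacian of the edge $\{a-1,b\}$. So it suffices to show that $Y=\partial^TX\partial$ is a weighted graph Laplacian.

The matrix $L=\partial^TD^{-1}\partial$ is the Laplacian of a weighted path, and $\partial^TW^TW\partial$ is that of the complete graph. On $\mathbf1^\perp$, the identity $XDX=W^TW$ becomes $YL^{-1}Y=(n+1)I$. Thus $Y=\sqrt{n+1}\,L^{1/2}$. Since $(L+\theta I)^{-1}$ is entrywise nonnegative, (2) shows that $Y$ has nonpositive off-diagonal entries. Its row sums vanish, which proves the claim.

Now $X/N$ satisfies $\sum_i\mu_i(X/N)_{ii}=1$ and $\operatorname{tr}(W^TW(X/N)^{-1})=N^2$. Apply minimax to the functions $X_{ii}$ and $\operatorname{tr}(W^TWX^{-1})/\sup_\mu N^2$. This gives a range strategy of error at most $\sup_\mu N(W,\mu)^2$, which we write as a stack of levels as in Sec. 2.3.

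In $d$ dimensions, take the Kronecker product of these strategies. Errors multiply, and so does $N$ for product measures. By (1), the product is optimal. ∎

## B Proof of the Separation Bound

Fix $W$ and $\mu$, and write $N=N(W,\mu)$. We may assume that $\mathsf{err}=\mathrm{Error}_{\mathcal M}(W)$ is finite. Let $f(i)$ be the $i$-th column of $W$. In this appendix, an unsubscripted $\mathbb E$ averages over $i\sim\mu$.

### B.1 Reduction to additive noise

**Lemma B.1.** *There is a random vector $U$ with $\mathbb E_U\|U\|^2\le\mathsf{err}$ such that, for each $i$, the laws of $U+f(i)$ and $U$ are within a factor $e^\epsilon$ of each other. Moreover, $N\le2\epsilon\sqrt{\mathsf{err}}$.*

*Proof.* Following [3], draw $x$ uniformly from $\{1,\dots,L\}^n$ and put $U_L=\mathcal M(x)-Wx$. Let $x'$ be $x$ with count $i$ reduced by one, so that $U_L+f(i)=\mathcal M(x)-Wx'$. By privacy, its law is within a factor $e^\epsilon$ of that of $\mathcal M(x')-Wx'$. The latter is within total variation $1/L$ of the law of $U_L$. The second moments of the $U_L$ are at most $\mathsf{err}$, so a weak subsequential limit $U$ exists and has the stated properties.

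Let $\ell_i$ be the density of the law of $U+f(i)$ with respect to that of $U$. Then $|\ell_i-1|\le2\epsilon$ and $f(i)=\mathbb E_U[(\ell_i(U)-1)U]$. Hence $WD^{1/2}=\mathbb E_U[U\zeta^T]$, where $\zeta_i=\sqrt{\mu_i}(\ell_i(U)-1)$ and $\|\zeta\|\le2\epsilon$. The triangle inequality for the trace norm finishes the proof. ∎

### B.2 Approximation by step functions

For real $k\ge0$, define the following minima over subspaces $V$ of dimension at most $k$:
$$t(k)=\min_V\mathbb E\operatorname{dist}(f,V),\qquad s(k)^2=\min_V\mathbb E\operatorname{dist}(f,V)^2=\sum_{l>k}\sigma_l^2 .$$
Here $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $WD^{1/2}$. Note that $t(0)\le s(0)\le N$. Put
$$\Psi=\int_0^\infty k^{-2/3}\,t(k)^{2/3}\,dk .$$
We will show that $\Phi\lesssim\Psi$ and $\Psi^3\lesssim\epsilon^2\,\mathsf{err}$. All partitions below are partitions into ranges.

**Lemma B.2.** *For every $k\ge0$ there is a partition with at most $16k$ cuts such that each refinement $\mathcal P$ of it satisfies*
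$$\mathbb E\|f-\mathbb E[f|\mathcal P]\|\le4t(k),\qquad \mathbb E\|f-\mathbb E[f|\mathcal P]\|^2\le4s(k)^2 .$$

*Proof.* We may take $k$ to be an integer, and $k=0$ is immediate. Let $\nu$ be any positive weights on the cells. Suppose $\tau>0$ and $\tau\ge\sum_i\nu_i\operatorname{dist}(f(i),V)^2$ for some $V$ of dimension at most $k$.

Apply Lemma A.1 to $\widehat W=W\mathrm{diag}(\nu)^{1/2}$ with $\theta=\tau/k$. The eigenvalues of $H$ after the $k$ largest sum to at most $\tau$. Therefore
$$\mathbb E_\theta|S|=\operatorname{tr}H(H+\theta I)^{-1}\le2k,\qquad \mathbb E_\theta\|\widehat W(I-\Pi_S)\|_F^2=\theta\,\mathbb E_\theta|S|\le2\tau .$$
Some $S$ meets both bounds within a factor of 2. Let $g(i)$ be the columns of $\widehat W\Pi_S\mathrm{diag}(\nu)^{-1/2}$. The rows of this matrix are combinations of at most $4k$ fixed ranges. So $g$ is a step function with at most $8k$ cuts, and
$$\sum_i\nu_i\|f(i)-g(i)\|^2\le4\tau .$$

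We use this twice. First, take $\nu=\mu$ and $\tau\downarrow s(k)^2$. Second, let $V$ attain $t(k)$, and take
$$\omega_i=\operatorname{dist}(f(i),V)+\zeta,\qquad \nu_i=\mu_i/\omega_i,\qquad \tau=\mathbb E\,\omega=t(k)+\zeta,$$
with $\zeta\downarrow0$. In the second case Cauchy–Schwarz gives $\mathbb E\|f-g\|\le2\tau$. There are finitely many partitions, so we may pass to the limit in both cases.

Take the union of the two sets of cuts. Among functions constant on the pieces of a partition, conditional expectation is the best approximation in $L^2$, and is within a factor of 2 of the best in $L^1$. ∎

Let $K=3000$ and $n_j=\kappa K^j$ for $j\ge0$, where $\kappa\in[1/K,1)$ is chosen below. Let $\mathcal P_j$ be the common refinement of the partitions of Lemma B.2 for $k=n_l/32$, $l\le j$. It has at most $n_j$ cuts. Thus $\mathcal P_0$ is trivial, and $\mathcal P_j$ has at most $2n_j$ pieces for $j\ge1$.

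Write $\mathbb E_j=\mathbb E[\,\cdot\,|\mathcal P_j]$, $f_j=\mathbb E_jf$ and $d_j=f_j-f_{j-1}$. Let $m$ be the first index with $f_m=f$. Since $d_j=\mathbb E_j(f-f_{j-1})$, Lemma B.2 gives
$$\mathbb E\|d_j\|\le4t(n_{j-1}/32),\qquad \mathbb E\|d_j\|^2\le4s(n_{j-1}/32)^2 .$$
It follows that, for every $\kappa$,
$$\sum_{j\ge1}n_j^{1/3}(\mathbb E\|d_j\|)^{2/3}\lesssim\Psi,\qquad\sum_{j\ge1}n_j^{1/2}(\mathbb E\|d_j\|^2)^{1/2}\lesssim N.\tag{4}$$
The first bound uses the monotonicity of $t$. For the second, substitute $s(k)\le\sum_{b\ge0:\,2^{b+1}>k}2^{b/2}\sigma_{2^b}$, exchange the sums, and use $\sum_b2^b\sigma_{2^b}\le2N$.

Regard $f$ as a function on $\mathbb R$ that vanishes outside $[0,1)$. Then $\mathrm{sep}(y,z)^{1/3}=\|f(y)-f(z)\|^{2/3}$, so $\Phi$ is a subadditive functional of $f$. Direct integration shows that its value on a vector $v$ times the indicator of an interval $Q$ is $18(\|v\|\,|Q|)^{2/3}$. Decompose $f=f_0+\sum_jd_j$ into such terms. Hölder's inequality within each $\mathcal P_j$, followed by (4), gives
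$$\Phi(W,\mu)\lesssim t(0)^{2/3}+\sum_jn_j^{1/3}(\mathbb E\|d_j\|)^{2/3}\lesssim\Psi.\tag{5}$$

If $\Psi\le44N^{2/3}$, the theorem now follows from Lemma B.1. **From here on, assume $\Psi>44N^{2/3}$.** This condition is unaffected by rescaling $W$.

### B.3 Orthogonal directions for the scales

Let $V_j$ be the span of the values of $f_j$. These spaces increase with $j$, and $\dim V_j\le n_j+1$. Put $M_j=\mathbb E[d_jd_j^T/\|d_j\|]$, with $0/0=0$.

Let $V_j'\subseteq V_j$ be spanned by $V_{j-1}$ and the eigenvectors of $M_j$ whose eigenvalues exceed $\operatorname{tr}M_j/n_{j-1}$. Let $\Pi_j$ project onto the orthogonal complement of $V_j'$ in $V_j$. The projections $\Pi_j$ are mutually orthogonal, and $\Pi_jf_{j-1}=0$.

Set $\gamma_j=\mathbb E\|\Pi_jd_j\|=\mathbb E\operatorname{dist}(f_j,V_j')$. For $j\ge2$ we have $\dim V_j'\le3n_{j-1}$, so $t(3n_{j-1})\le\gamma_j+\mathbb E\|f-f_j\|$. Hence
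$$\gamma_j^{2/3}\ge t(3n_j/K)^{2/3}-\big(4t(n_j/32)\big)^{2/3}.$$
Multiply the right side by $n_j^{1/3}$, sum over $j\ge2$, and integrate against $d\kappa/\kappa$. The result is at least
$$10\int_3^\infty k^{-2/3}t(k)^{2/3}dk-8\Psi\ \ge\ 2\Psi-44N^{2/3}\ >\ \Psi .$$
We can therefore fix $\kappa$ so that
$$\sum_jn_j^{1/3}\gamma_j^{2/3}\ge\Psi/\ln K.\tag{6}$$

From now on, indices run from $1$ to $m$. Define functions $\rho_j,Z_j$ of $i$, and positive numbers $\lambda_j,\varphi_j$, by
$$\rho_j=\sum_{l\ge j}\|d_l\|,\qquad\lambda_j=\Big(\frac{n_j}{\mathbb E\rho_j}\Big)^{1/3},\qquad Z_j=\lambda_j\rho_j,\qquad\varphi_j=\mathbb EZ_j=n_j^{1/3}(\mathbb E\rho_j)^{2/3}.$$
Then $\|\Pi_jf\|\le\rho_j$ and $\lambda_j^2\varphi_j=n_j$. By Cauchy–Schwarz,
$$\mathbb EZ_j^{3/2}\le(\varphi_j\,\mathbb EZ_j^2)^{1/2}=(n_j\,\mathbb E\rho_j^2)^{1/2}.$$
Put $Z=\sum_jZ_j$ and $Z'=\sum_jZ_j^{3/2}$. Since $n_j$ grows geometrically, (4) yields
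$$\mathbb EZ=\sum_j\varphi_j\lesssim\Psi,\qquad\mathbb EZ'\lesssim N.\tag{7}$$

The test direction and its signal at scale $j$ are
$$Y_j=\lambda_j\,\Pi_jd_j/\|d_j\|,\qquad a_j=\langle Y_j,d_j\rangle .$$
Both are constant on the pieces of $\mathcal P_j$. They satisfy $\|Y_j\|\le\lambda_j$ and $0\le a_j\le\lambda_j\|d_j\|$, so $\mathbb Ea_j\le\varphi_j$. Cauchy–Schwarz gives
$$\mathbb Ea_j\ge\lambda_j\gamma_j^2/\mathbb E\rho_j=(n_j^{1/3}\gamma_j^{2/3})^3/\varphi_j^2.$$
By Hölder's inequality, (6) and (7),
$$\sum_j\mathbb Ea_j\ \ge\ \frac{\big(\sum_jn_j^{1/3}\gamma_j^{2/3}\big)^3}{\big(\sum_j\varphi_j\big)^2}\ \gtrsim\ \Psi.\tag{8}$$
We removed the large eigenvalues of $M_j$, and $\operatorname{tr}M_j\le\mathbb E\rho_j$. So for every vector $u$,
$$\mathbb E\big[a_j\langle Y_j,u\rangle^2\big]\le\lambda_j^3\,u^T\Pi_jM_j\Pi_ju\le K\|\Pi_ju\|^2.\tag{9}$$

### B.4 The test

Given a noise vector $u$, the test guesses cell $i$ with probability $\mu_i\,p(u,i)$.

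**Lemma B.3.** *There are absolute constants $c,C>0$ and a function $p(u,i)>0$, continuous in $u$, such that for every $u$,*
$$\mathbb E\,p(u,i)=1,\qquad\mathbb E\,p(u+f(i),i)\ge1+c\Psi-CN-C\|u\|^2 .$$

The test descends through the partitions with a small bias at each step. One part of the bias follows the signal. The other steers toward pieces where the finer tests have not been saturated by noise.

*Proof.* **Step 1: construction.** Let $\eta\le1/12$ be a positive absolute constant, fixed at the end. Put
$$r_j(u,i)=a_j\operatorname{sech}^2\langle Y_j,u\rangle,\qquad R=\sum_jr_j .$$
The function $r_k$ depends on $u$ only through $\Pi_ku$. Since $|(\operatorname{sech}^2)'|\le1$, Cauchy–Schwarz and (9) give, for every range $Q$ and every $u$,
$$\big\|\nabla_u\mathbb E[r_k\,|\,Q]\big\|\le\big(K\,\mathbb E[a_k\mathbf 1_Q]\big)^{1/2}/\mu(Q).$$
For $k\ge j$, let $X_{jk}(i)$ be the sum of this bound for the piece of $\mathcal P_j$ containing $i$ and for the piece of $\mathcal P_{j-1}$ containing $i$. Cauchy–Schwarz over the pieces gives $\mathbb EX_{jk}\lesssim(n_j\varphi_k)^{1/2}$. Define
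$$\Theta_j=\varphi_j+\sum_{k\ge j}2^{k-j}X_{jk}/\lambda_k,\qquad\Theta=\sum_j\Theta_j .$$
Because $\mathbb EX_{jk}/\lambda_k\lesssim K^{(j-k)/2}\varphi_k$, we have $\mathbb E\Theta\lesssim\Psi$. None of $Z,Z',\Theta$ depends on $u$ or $\eta$.

Now set
$$F=R-608\sqrt\eta\,Z-8Z'-2\sqrt\eta\,\Theta,\qquad\Delta_j=\mathbb E_jF-\mathbb E_{j-1}F,$$
$$\alpha_j=\tanh\langle Y_j,u\rangle,\qquad\chi_j=\tanh\big(\sqrt\eta\,\Delta_j/\Theta_j\big),\qquad\psi_j=\eta(\alpha_j+2\chi_j),$$
$$h_j=\psi_j-\mathbb E_{j-1}\psi_j,\qquad p_j=\prod_{l\le j}(1+h_l),\qquad p=p_m .$$
For fixed $u$, the $h_j$ are martingale differences with $|h_j|\le6\eta\le1/2$. Thus $\mathbb E_jp=p_j$, $\mathbb Ep=1$, and $p_j/2\le p_{j-1}\le2p_j$. Unless indicated otherwise, functions below are evaluated at $(u,i)$.

**Step 2: effect of a shift on one factor.** Let
$$\delta_j=h_j(u+f(i),i)-h_j(u,i),\qquad G_j=\nabla_u\alpha_j-\mathbb E_{j-1}\nabla_u\alpha_j .$$
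For all cells $i,i'$ we have $|\langle Y_j(i'),f(i)\rangle|\le Z_j(i)$. For real $y,z$,
$$|\tanh(y+z)-\tanh y-z\operatorname{sech}^2y|\le\min(|z|,z^2)\le|z|^{3/2}.$$
So the contribution of $\alpha_j$ to $\delta_j$ is at most $2\eta Z_j$ in absolute value, and it differs from $\eta\langle G_j,f\rangle$ by at most $2\eta Z_j^{3/2}$.

Only the terms $r_k$ with $k\ge j$ make $\Delta_j$ depend on $u$. Therefore, for all $i,i'$,
$$|\chi_j(u+f(i),i')-\chi_j(u,i')|\le\sqrt\eta\sum_{k\ge j}\frac{X_{jk}(i')}{\Theta_j(i')}\,\rho_k(i)\le\sqrt\eta\sum_{k\ge j}2^{j-k}Z_k(i).$$
Summing over $j$, we obtain the pointwise bounds
$$\sum_j|\delta_j|\le10\eta Z,\qquad\sum_j\big|\delta_j-\eta\langle G_j,f\rangle\big|\le2\eta Z'+8\eta^{3/2}Z.\tag{10}$$

**Step 3: effect on the product.** Both $1+h_j$ and $1+h_j+\delta_j$ are at least $1/2$, and $|\delta_j|\le12\eta$. Use $e^y\ge1+y$, Taylor's theorem for the logarithm, and (10):
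$$\frac{p(u+f(i),i)}{p(u,i)}\ \ge\ 1+\sum_j\Big(\frac{\delta_j}{1+h_j}-2\delta_j^2\Big)\ \ge\ 1+\eta\sum_j\frac{\langle G_j,f\rangle}{1+h_j}-4\eta Z'-256\,\eta^{3/2}Z.\tag{11}$$

We multiply (11) by $p$ and average. Since $G_j$ lies in the range of $\Pi_j$, we have $\langle G_j,f\rangle=\sum_{l\ge j}\langle G_j,d_l\rangle$. For $l=j$, the identity $\mathbb E_{j-1}d_j=0$ gives
$$\mathbb E\Big[\frac p{1+h_j}\langle G_j,d_j\rangle\Big]=\mathbb E\big[p_{j-1}\langle\nabla_u\alpha_j,d_j\rangle\big]=\mathbb E[p_{j-1}r_j]\ge\tfrac12\mathbb E[p\,r_j].$$
For $l>j$, we use $\mathbb E_{l-1}d_l=0$ and $\|G_j\|\le2\lambda_j$:
$$\Big|\mathbb E\Big[\frac p{1+h_j}\langle G_j,d_l\rangle\Big]\Big|=\Big|\mathbb E\Big[\frac{p_{l-1}h_l}{1+h_j}\langle G_j,d_l\rangle\Big]\Big|\le48\eta\lambda_j\,\mathbb E\big[p\|d_l\|\big].$$
These last terms sum to at most $48\eta\,\mathbb E[pZ]$. Altogether,
$$\mathbb E\,p(u+f(i),i)\ge1+\frac\eta2\,\mathbb E\big[p\,(R-608\sqrt\eta\,Z-8Z')\big]=1+\frac\eta2\,\mathbb E\big[p\,(F+2\sqrt\eta\,\Theta)\big].\tag{12}$$

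**Step 4: removing the weight $p$.** We claim that $\psi_j\Delta_j\ge-\sqrt\eta\,\Theta_j$. If $\sqrt\eta\,|\Delta_j|\ge\Theta_j$, then $\psi_j$ has the sign of $\Delta_j$, because $2\tanh1>1$. Otherwise $\psi_j\Delta_j\ge-\eta|\Delta_j|\ge-\sqrt\eta\,\Theta_j$. Telescoping now gives
$$\mathbb E[pF]-\mathbb EF=\sum_j\mathbb E[p_{j-1}h_jF]=\sum_j\mathbb E[p_{j-1}\psi_j\Delta_j]\ge-2\sqrt\eta\,\mathbb E[p\,\Theta].$$
So the right side of (12) is at least $1+\frac\eta2\mathbb EF$.

Finally, $\operatorname{sech}^2y\ge1-y^2$. By (9) and the orthogonality of the $\Pi_j$,
$$\mathbb EF\ge\sum_j\mathbb Ea_j-K\|u\|^2-\sqrt\eta\,\mathbb E[608Z+2\Theta]-8\,\mathbb EZ'.$$
By (7), (8) and $\mathbb E\Theta\lesssim\Psi$, a sufficiently small absolute constant $\eta$ makes the third term at most half the first. The lemma follows from (7) and (8). ∎

### B.5 Completing the proof of Theorem 3.3

Replacing $W$ by $\beta W$ multiplies $\Psi$ by $\beta^{2/3}$ and $N$ by $\beta$. Apply Lemma B.3 to $\beta W$, at $u=\beta U$. By Lemma B.1,
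$$\mathbb E_U\,\mathbb E\,p(\beta U+\beta f(i),i)\le e^\epsilon\,\mathbb E_U\,\mathbb E\,p(\beta U,i)=e^\epsilon\le1+2\epsilon .$$
Hence, for every $\beta>0$,
$$c\,\beta^{2/3}\Psi\le2\epsilon+C\beta N+C\beta^2\,\mathsf{err}.$$
Choose $\beta=\sqrt{\epsilon/\mathsf{err}}$. Lemma B.1 shows that $\mathsf{err}>0$ and $\beta N\le2\epsilon^{3/2}\le2\epsilon$. Thus $\beta^{2/3}\Psi\lesssim\epsilon$, that is, $\Psi^3\lesssim\epsilon^2\,\mathsf{err}$. Together with (5), this proves the theorem. ∎

## C Construction of the Tree

Fix $W$ and $\mu$, and identify cells and ranges with intervals as in Sec. 3.2. Write $\Phi=\Phi(W,\mu)$, and let $m_i$ be the midpoint of cell $i$.

### C.1 Local separation

For $x\in\mathbb R$ and $r>0$, define
$$g(x,r)=r^{-7/3}\iint_{[x-r,x+r]^2}\mathrm{sep}(y,z)^{1/3}\,dy\,dz .$$
It has three properties.

* **(G1)** If $[x-r,x+r]\subseteq[x'-r',x'+r']$, then $g(x,r)\le(r'/r)^{7/3}g(x',r')$.
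* **(G2)** $\int_0^\infty\!\int_{\mathbb R}g(x,r)\,dx\,\frac{dr}r\lesssim\Phi$.
* **(G3)** If ranges of total weight $\Omega$ each have length at least $r/2$ and an endpoint within $r/2$ of $x$, then $g(x,r)\ge\frac12(\Omega/r)^{1/3}$.

Property (G1) is immediate. For (G2), a pair $(y,z)$ contributes only when $r\ge|y-z|/2$, and then for a set of $x$ of measure at most $2r$.

For (G3), let $\omega(y,z)\le\Omega$ be the weight of the given ranges that separate $y$ and $z$. Each such range separates a set of pairs of measure at least $r^2/2$ inside the window. Now integrate the inequality $\mathrm{sep}^{1/3}\ge\omega\,\Omega^{-2/3}$.

With $\xi$ running over the two endpoints of $e$, put
$$L_i=\int_0^\infty g(m_i,r)\,\frac{dr}r,\qquad E_e=\sum_\xi\int_0^{\mu(e)}g(\xi,r)^{-2}\,\frac{dr}r .$$
These quantities will bound the budget spent on cell $i$ and the error of range $e$.

**Lemma C.1.** $\sum_i\mu_iL_i\lesssim\Phi$ *and* $\sum_ew_eE_e\lesssim\Phi$.

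*Proof.* If $r\le\mu_i/2$, then $g(m_i,r)=0$. Otherwise (G1) gives $g(m_i,r)\lesssim g(x,2r)$ for every $x$ in cell $i$. The first bound follows from (G2).

For the second, fix $r$ and cut $\mathbb R$ into blocks of length $r/2$. Consider the ranges of length at least $r$ with an endpoint $\xi$ in a given block, and let $\Omega$ be their total weight. By (G3), $g(x,r)\ge\frac12(\Omega/r)^{1/3}$ throughout the block. Summing over these ranges,
$$\sum_e w_e\,g(\xi,r)^{-2}\le4r(\Omega/r)^{1/3}\le16\int_{\text{block}}g(x,r)\,dx .$$
Sum over the blocks, integrate against $dr/r$, and apply (G2). ∎

**Lemma C.2.** *There are a binary tree of ranges and numbers $a_J\ge0$ such that, for all cells $i$ and all $e\in\mathcal E$,*
$$\sum_{J\ni i}a_J\lesssim L_i,\qquad\sum_{J\in\mathrm{cover}(e)}a_J^{-2}\lesssim E_e .$$

*Proof.* Split a non-singleton node $J=[k,l]$ into the cells whose midpoints are at most $(m_k+m_l)/2$ and the remaining cells. The spread $m_l-m_k$ lies between $\mu(J)/2$ and $\mu(J)$, and it at least halves at each split. Consequently:

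$(*)$ For any $r$, a root-to-leaf path has $O(1)$ nodes with $\mu(J)\in[r,2r]$.

Let $c_J$ be the center of $J$. Set
$$b_J=g(c_J,\mu(J)),\qquad a_J=b_J+b_{\mathrm{parent}(J)},$$
omitting the second term at the root. If $i\in J$ and $r\in[2\mu(J),4\mu(J)]$, then (G1) gives $b_J\lesssim g(m_i,r)$. Together with $(*)$, this proves the first bound.

Let $J\in\mathrm{cover}(e)$. We claim that some $J^*\in\{J,\mathrm{parent}(J)\}$ has an endpoint $\xi$ of $e$ in its closure and satisfies $\mu(J^*)\le4\mu(e)$. If $J$ is the root, or if $e$ misses the sibling of $J$, take $J^*=J$.

Otherwise take the parent. It contains an endpoint of $e$, since it meets $e$ but is not contained in $e$. Moreover, $e$ contains an extreme midpoint of the parent and a midpoint on the other side of the split. So $\mu(e)$ is at least half the spread of the parent, which proves the claim.

By (G1),
$$a_J^{-2}\le b_{J^*}^{-2}\lesssim\int_{\mu(J^*)/8}^{\mu(J^*)/4}g(\xi,r)^{-2}\,\frac{dr}r .$$
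Each node serves as $J^*$ at most three times. The nodes whose closures contain $\xi$ lie on at most two root-to-leaf paths. Summing and using $(*)$ proves the second bound. ∎

### C.2 Proof of Theorem 3.4

Lemma C.1 controls averages, but privacy requires a bound for every cell. We pass from one to the other using a standard consequence of Brouwer's theorem. For a continuous vector field $\Gamma$ on a compact convex set, there is a point $z$ such that $\langle\Gamma(z),z'-z\rangle\le0$ for all $z'$ in the set. (Take a fixed point of the map sending $z$ to the projection of $z+\Gamma(z)$ onto the set.)

The quantities $L_i$ and $E_e$ are continuous in strictly positive $(w,\mu)$, by dominated convergence. Indeed, $g$ is jointly continuous. Locally uniformly in $(w,\mu)$, the integrand of $L_i$ vanishes near $r=0$ and is $O(r^{-4/3})$, while that of $E_e$ is $O(r^{-1/3})$ by (G3).

**(a)** For a probability vector $\alpha$ on the cells, set $\mu_i=(\alpha_i+1/n)/2$. Apply the fixed-point statement to $\Gamma(\alpha)=(L_i)_i$. At the resulting point, every cell satisfies
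$$L_i\le\sum_l\alpha_lL_l\le2\sum_l\mu_lL_l\lesssim\Phi .$$
Take the tree of Lemma C.2 with budgets $\epsilon_J=\epsilon\,a_J/(C\Phi)$. For a large enough absolute constant $C$ this is a tree strategy, and
$$\mathrm{Error}_{\mathcal T}(q_e)\lesssim\epsilon^{-2}\Phi^2E_e.\tag{13}$$
By Lemma C.1, $\mathrm{Error}_{\mathcal T}(W)\lesssim\epsilon^{-2}\Phi^3$. Theorem 3.3 gives the matching lower bound for every private mechanism, and tree strategies are among these.

**(b)** Let $v_e=\mathrm{Error}_{\mathcal M}(q_e)$, which is positive by Lemma B.1. Along with $\alpha$, take a probability vector $\beta$ on $\mathcal E$ and set
$$w_e=\frac{\beta_e+1/|\mathcal E|}{2v_e}.$$
Apply the fixed-point statement to $\Gamma(\alpha,\beta)=\big((L_i)_i,(E_e/v_e)_e\big)$ on the product of the two simplices. At the resulting point, $L_i\lesssim\Phi$ for all $i$ as before, so (13) holds. In addition, for every $e\in\mathcal E$,
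$$\frac{E_e}{v_e}\le\sum_{e'}\beta_{e'}\frac{E_{e'}}{v_{e'}}\le2\sum_{e'}w_{e'}E_{e'}\lesssim\Phi .$$
Scaling the answers of $\mathcal M$ by $\sqrt{w_e}$ answers this workload with total error at most $\sum_ew_ev_e=1$. Theorem 3.3 therefore gives $\Phi^3\lesssim\epsilon^2$. By (13),
$$\mathrm{Error}_{\mathcal T}(q_e)\lesssim\epsilon^{-2}\Phi^3\,v_e\lesssim v_e\qquad\text{for every }e\in\mathcal E.\qquad∎$$
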